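\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\tilde{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\oa}{\overline{\alpha}}

\title{A Three-Point Proof of the Convergence of RSA\\
for Byzantine-Robust Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Byzantine-robust stochastic aggregation (RSA) learns a model from
heterogeneous data by tying each worker to a master through a norm penalty.
Li, Xu, Chen, Giannakis and Ling proved that its mean-square error is
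$O(1/k)+O(\lambda^2q^2)$ after $k$ iterations, where $\lambda$ is the penalty
weight and $q$ is the number of Byzantine workers. We give a short,
self-contained proof of this theorem, for every $\ell_p$ penalty and with the
original step sizes and constants. We bound the change of the objective along
the three sides of a triangle whose vertices are the iterate, its noise-free
successor and the minimizer. The three changes add up to zero, and this gives
the contraction of the error. The proof needs no co-coercivity inequality, no
subgradients at the optimum, and no separate recursions for the master and the
workers.
\end{abstract}

\section{Introduction}
In federated learning, many devices train a common model while keeping their
data to themselves. Some devices may be faulty or hostile, and the Byzantine
model lets them send any message at all. They are especially hard to handle
when the data distributions differ, since an unusual message may then come
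from an honest device.

The RSA method of \citet{li2019} limits the influence of every message. Each
worker keeps its own model and affects the master only through a subgradient
of a norm, which is bounded. The main theorem of that paper (its Theorem~2)
says that for smooth, strongly convex losses the iterates approach a
neighborhood of the penalized optimum at the rate $O(1/k)$, under any attack.
The present paper gives a simpler proof of that theorem.

\subsection{Related work}
The original proof derives one error recursion for the workers and another for
the master. In each, it inserts the optimality conditions of the penalized
problem and splits the squared update into several terms. It bounds the
penalty terms through a description of the subdifferential of $\|\cdot\|_p$,
and cancels the squared gradient differences by the strengthened co-coercivity
inequality \citep[Theorem~2.1.12]{nesterov2004}. The two recursions are then
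joined by the monotonicity of the subdifferential of the penalty. We know of
no simpler published proof. Later work carries the penalty approach to
decentralized networks, with bounds of the same form \citep{peng2020}, to ADMM
\citep{lin2021}, to accelerated methods \citep{dong2020,dong2026}, and to
weakly convex losses with bounded gradients \citep{zhu2022}. For methods that
aggregate gradients, \citet{roberts2022} simplify the convergence theory, and
\citet{gaucher2026} reduce it to smooth optimization with inexact gradients.

Our tools come from the analysis of first-order methods. \citet{lan2012}
bounds a smooth-plus-Lipschitz function by its linearization plus a quadratic
and a linear term, and absorbs both in the squared length of the step; see
\citet{ghadimi2012} and \citet{devolder2013} for strongly convex versions.
Using quadratic growth at the \emph{new} iterate is a known way to obtain the
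factor $(1-\alpha\mu)/(1+\alpha\mu)$ for smooth gradient descent; see, e.g.,
\citet{necoara2019}. We combine these two devices and add the attack.
\citet{grimmer2019} also proves $O(1/k)$ rates for subgradient methods on
non-Lipschitz objectives, for averaged iterates and unbiased subgradients.
From \citet{li2019} we keep the use of Young's inequality on the attack and
the closing scalar induction, which is of a classical type \citep{chung1954}.

\subsection{Our contributions}
\indent

c1) We prove the complete form of the main theorem of \citet{li2019} by adding
three elementary inequalities for a single function. No gradient is ever
compared with a gradient at the optimum. This removes the optimality
conditions, co-coercivity and monotonicity from the argument, and only one
squared distance is expanded before the noise is added.

c2) We prove the exactness of the penalty in one line, and so also recover the
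guarantee of \citet{li2019} for the unpenalized problem.

\section{RSA as a Perturbed Subgradient Method}
Let $\R$ be the set of the $r$ regular workers and $\B$ the set of the $q$
Byzantine workers. The master has index $0$, and $\V=\R\cup\{0\}$. Worker
$i\in\R$ has the loss $f_i(\x)=\E[F(\x,\xi_i)]$ on $\mathbb{R}^d$, where
$\xi_i\sim\mathcal{D}_i$, and the master has a regularizer $f_0$. The model to
be learned is
\begin{equation}\label{eq:orig}
\x^*=\arg\min_{\x\in\mathbb{R}^d}\sum_{i\in\V}f_i(\x).
\end{equation}
Fix $\lambda>0$ and $p\in[1,\infty]$. For a stacked vector
$x=[x_i]_{i\in\V}$, the penalized problem is
\begin{equation}\label{eq:pen}
x^*=\arg\min_x h(x),\qquad h=f+g,\qquad
f(x)=\sum_{i\in\V}f_i(x_i),\qquad
g(x)=\lambda\sum_{i\in\R}\|x_i-x_0\|_p .
\end{equation}
Norms without a subscript are Euclidean, and $[\x^*]$ is the stacked vector
whose blocks all equal $\x^*$.

RSA starts from a given $x^0$. In round $k$, a regular worker $i$ sends
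$x_i^k$ and a Byzantine worker $j$ sends an arbitrary $z_j^k$. Let $s_i^k$ and
$s_j^k$ be subgradients of $\lambda\|\cdot\|_p$ at $x_i^k-x_0^k$ and at
$z_j^k-x_0^k$, respectively. The updates are
\begin{align*}
x_i^{k+1}&=x_i^k-\alpha^{k+1}\big(\nabla F(x_i^k,\xi_i^k)+s_i^k\big),
  \qquad i\in\R,\\
x_0^{k+1}&=x_0^k-\alpha^{k+1}\Big(\nabla f_0(x_0^k)
  -\sum_{i\in\R}s_i^k-\sum_{j\in\B}s_j^k\Big).
\end{align*}
We read them as the single update
\begin{equation}\label{eq:step}
x^{k+1}=x^k-\alpha^{k+1}\big(\nabla f(x^k)+s^k+\beta^k+w^k\big).
\end{equation}
Here $s^k=[s_i^k]_{i\in\V}$ with $s_0^k=-\sum_{i\in\R}s_i^k$. The
\emph{attack} $\beta^k$ has master block $-\sum_{j\in\B}s_j^k$ and zero worker
blocks. The \emph{noise} $w^k$ has worker blocks
$\nabla F(x_i^k,\xi_i^k)-\nabla f_i(x_i^k)$ and zero master block.

The convergence proof uses only the following facts about the penalty and the
attack.

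\begin{proposition}\label{prop}
Let $M=\lambda\sqrt{(r^2+r)d}$ and $B=\lambda q\sqrt d$. Then
$\|\beta^k\|\le B$, and for every stacked vector $v$,
\[
0\le g(x^k+v)-g(x^k)-\ip{s^k}{v}\le 2M\|v\| .
\]
\end{proposition}

\section{Convergence Analysis}
We work under the assumptions of \citet{li2019} and number the theorems as
they do. All proofs are in the supplementary document that follows the
references.

\begin{assumption}[Strong convexity]\label{a1}
For each $i\in\V$, there is $\mu_i>0$ such that
$f_i-\frac{\mu_i}{2}\|\cdot\|^2$ is convex.
\end{assumption}
\begin{assumption}[Lipschitz gradients]\label{a2}
For each $i\in\V$, the gradient $\nabla f_i$ is $L_i$-Lipschitz.
\end{assumption}
\begin{assumption}[Bounded variance]\label{a3}
For each $i\in\R$, the sample $\xi_i^k\sim\mathcal{D}_i$ is independent of the
past. For every $\x$, the vector $\nabla F(\x,\xi_i)$ has mean
$\nabla f_i(\x)$, and $\E\|\nabla F(\x,\xi_i)-\nabla f_i(\x)\|^2\le\delta_i^2$.
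\end{assumption}

The past includes $x^k$ and $s^k$ (see Remark~\ref{rem}). The messages
$z_j^k$ may depend on the past and on all the samples of round $k$. We write
$\delta^2=\sum_{i\in\R}\delta_i^2$.

The first result relates the two optimization problems.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $1/p+1/b=1$. If
$\lambda\ge\lambda_0:=\max_{i\in\R}\|\nabla f_i(\x^*)\|_b$, then
$x^*=[\x^*]$.
\end{theorem}

The main theorem holds for every $\lambda>0$. Its constants are those of the
complete form in the supplement of \citet{li2019}.

\begin{theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a3} hold. Fix
$0<\epsilon<\frac{2\mu_0L_0}{\mu_0+L_0}$ and put
\[
\eta=\min\Big\{\min_{i\in\R}\frac{2\mu_iL_i}{\mu_i+L_i},\
\frac{2\mu_0L_0}{\mu_0+L_0}-\epsilon\Big\},\qquad
\ua=\min_{i\in\V}\frac{1}{2(\mu_i+L_i)} .
\]
Fix $\oa>1/\eta$ and run RSA with $\alpha^{k+1}=\min\{\ua,\oa/(k+1)\}$. Let
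$k_0$ be the least integer $k\ge0$ with $\oa/(k+1)\le\ua$, and define
\begin{gather*}
\Delta_0=16\lambda^2(r+r^2)d+2\lambda^2q^2d+2\delta^2,\qquad
\Delta_2=\frac{\lambda^2q^2d}{\epsilon},\\
\Delta_1=\max\Big\{\frac{\oa^2\Delta_0}{\eta\oa-1},\
(k_0+1)\E\|x^{k_0}-x^*\|^2+\frac{\oa^2\Delta_0}{k_0+1}\Big\}.
\end{gather*}
Then
\begin{align}
\E\|x^k-x^*\|^2&\le(1-\eta\ua)^k\|x^0-x^*\|^2
  +\frac{\ua\Delta_0+\Delta_2}{\eta}, && k\le k_0,\label{eq:early}\\
\E\|x^k-x^*\|^2&\le\frac{\Delta_1}{k+1}+\frac{\Delta_2}{\eta}
  \le\frac{\Delta_1}{k+1}+\oa\Delta_2, && k\ge k_0.\label{eq:late}
\end{align}
\end{theorem}

\citet{li2019} bound $\E\|x^{k+1}-x^*\|^2$ by the rightmost expressions in
\eqref{eq:early} and \eqref{eq:late}, for $k<k_0$ and $k\ge k_0$
respectively. Both expressions are nonincreasing in $k$, so their bounds
follow from ours at index $k+1$. Theorems \ref{t1} and \ref{t2} together give
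the guarantee for problem \eqref{eq:orig}.

\begin{theorem}\label{t3}
In the setting of Theorem \ref{t2}, let $k\ge k_0$. If
$\lambda\ge\lambda_0$, then
\[
\E\|x^k-[\x^*]\|^2\le\frac{\Delta_1}{k+1}+\oa\Delta_2 .
\]
For any $\lambda>0$, if $\|x^*-[\x^*]\|^2\le\Delta_3$, then
\[
\E\|x^k-[\x^*]\|^2\le\frac{2\Delta_1}{k+1}+2\oa\Delta_2+2\Delta_3 .
\]
\end{theorem}

\begin{remark}[Choice of subgradients]\label{rem}
A regular worker and the master use the opposite vectors $s_i^k$ and $-s_i^k$.
This is automatic where the norm is differentiable, and for $p=1$ it is
ensured by $\operatorname{sign}(0)=0$. The original proof uses the same
convention tacitly when it invokes monotonicity, and the theorem is false
without it. Indeed, take $d=r=1$, $q=0$, $f_0(u)=f_1(u)=u^2/2$ and no noise.
If both nodes use $\operatorname{sign}(0)=1$, the iteration stays at
$(-\lambda,-\lambda)$ when started there, although $x^*=0$ and $\Delta_2=0$.

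Choosing $s^k$ before the samples of round $k$, on the other hand, is only a
convenience. The footnote in the proof of Theorem~\ref{t2} covers choices that
depend on those samples.
\end{remark}

\section{Conclusions}
The convergence theorem for RSA follows, with its original constants, from
comparing the values of the penalized objective at three points. The penalty
enters only as a convex Lipschitz function, and the Byzantine workers enter
only as a bounded vector in the master's block.

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Document}\end{center}

\section{Proof of Proposition \ref{prop}}
\begin{proof}
Since $\ip{s^k}{v}=\sum_{i\in\R}\ip{s_i^k}{v_i-v_0}$, the lower bound is the
sum of the subgradient inequalities for the $s_i^k$. Thus $s^k$ is a
subgradient of $g$ at $x^k$. The seminorm $g$ is $M$-Lipschitz, because
$\|u\|_p\le\sqrt d\,\|u\|$ and Cauchy--Schwarz give
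$g(v)\le\lambda\sqrt d\,(r\|v_0\|+\sum_{i\in\R}\|v_i\|)\le M\|v\|$. The norm
of a subgradient is at most the Lipschitz constant, so $\|s^k\|\le M$, and the
upper bound follows. For the same reason $\|s_j^k\|\le\lambda\sqrt d$ for
$j\in\B$, and hence $\|\beta^k\|\le B$.
\end{proof}

\section{Proof of Theorem \ref{t1}}
\begin{proof}
We use the classical exact-penalty argument. The vectors
$c_i=\nabla f_i(\x^*)$, $i\in\V$, sum to zero. By convexity and H\"older's
inequality, every $x$ satisfies
\[
f(x)-f([\x^*])\ge\sum_{i\in\V}\ip{c_i}{x_i-\x^*}
=\sum_{i\in\R}\ip{c_i}{x_i-x_0}\ge-g(x).
\]
As $g([\x^*])=0$, the point $[\x^*]$ minimizes $h$. The minimizer is unique by
strong convexity.
\end{proof}

\section{Proof of Theorem \ref{t2}}
\begin{proof}
Note that $\Delta_0=16M^2+2B^2+2\delta^2$ and $\Delta_2=B^2/\epsilon$. Put
\[
Q(v)=\sum_{i\in\V}\mu_i\|v_i\|^2,\qquad L=\max_{i\in\V}L_i,\qquad
\mu=\min\Big\{\min_{i\in\R}\mu_i,\ \mu_0-\frac\epsilon2\Big\}>0 .
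\]
Fix $k$, write $\alpha=\alpha^{k+1}$, and drop the superscript from
$x^k,s^k,\beta^k,w^k$. The step size rule gives $\alpha L\le\frac12$ and
$\eta\alpha\le2\mu_0\ua<1$. Let
\[
G=\nabla f(x)+s,\qquad y=x-\alpha(G+\beta),\qquad
e=x-x^*,\qquad e'=y-x^*,\qquad t=\|y-x\| .
\]
By \eqref{eq:step}, $y$ is the next iterate without its noise.

\medskip\noindent\textbf{Step 1. Around the triangle.} We have
\begin{align*}
h(y)-h(x)&\le\ip{G}{y-x}+\tfrac L2t^2+2Mt,\\
h(x)-h(x^*)&\le\ip{G}{x-x^*}-\tfrac12Q(e),\\
h(x^*)-h(y)&\le-\tfrac12Q(e').
\end{align*}
For the first line, integrate the $L$-Lipschitz gradient $\nabla f$ from $x$
to $y$ and add the upper bound of Proposition~\ref{prop}. The second is the
strong convexity of the $f_i$ plus the lower bound of Proposition~\ref{prop}.
For the third, the convexity of $h-\frac12Q$ gives, for $0<\theta<1$,
$0\le h(x^*+\theta e')-h(x^*)\le
\theta\,[h(y)-h(x^*)-\frac{1-\theta}{2}Q(e')]$; divide by $\theta$ and let
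$\theta\to0$. The three left-hand sides add up to zero, so
\begin{equation}\label{eq:tri}
2\ip{G}{e'}\ge Q(e)+Q(e')-Lt^2-4Mt .
\end{equation}

\medskip\noindent\textbf{Step 2. One iteration.} The attack lies in the
master's block, so every $v$ satisfies
\begin{equation}\label{eq:att}
Q(v)+\ip{\beta}{v}\ge\mu\|v\|^2+\tfrac\epsilon2\|v_0\|^2-B\|v_0\|
\ge\mu\|v\|^2-\tfrac12\Delta_2 .
\end{equation}
Also $2\ip{\beta}{e'}\ge\ip{\beta}{e}+\ip{\beta}{e'}-Bt$, because
$\|e'-e\|=t$. Expand the square of $e=e'+\alpha(G+\beta)$, and apply
\eqref{eq:tri} and then \eqref{eq:att} at $v=e$ and $v=e'$:
\begin{align*}
\|e\|^2-\|e'\|^2&=t^2+2\alpha\ip{G+\beta}{e'}\\
&\ge\alpha\mu\big(\|e\|^2+\|e'\|^2\big)-\alpha\Delta_2
  +(1-\alpha L)t^2-\alpha(4M+B)t .
\end{align*}
Since $1-\alpha L\ge\frac12$, the last two terms sum to at least
$-\alpha^2C$, where $C=\frac12(4M+B)^2$. Rearranging and dividing by
$1+\alpha\mu\ge1$, we get
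\begin{equation}\label{eq:one}
\|e'\|^2\le\Big(1-\alpha\,\frac{2\mu}{1+\alpha\mu}\Big)\|e\|^2
+\alpha^2C+\alpha\Delta_2 .
\end{equation}
Let $i\in\V$ attain the minimum that defines $\mu$. Then
$\alpha\mu\le\mu_i/L_i$, so
$\frac{2\mu}{1+\alpha\mu}\ge\frac{2\mu L_i}{\mu_i+L_i}\ge\eta$; the last
inequality holds because $2\mu=2\mu_i$ if $i\in\R$, and
$2\mu=2\mu_0-\epsilon$ if $i=0$.

Now $x^{k+1}-x^*=e'-\alpha w$. The noise $w$ has conditional mean zero and
lies in the worker blocks, where $e'$ is determined by the past. Hence
$\E\ip{e'}{w}=0$.\footnote{If $s$ may depend on the current samples, the cross
term is $-2\alpha\E\ip{e'}{w}=2\alpha^2\E\ip{s}{w}\le\alpha^2(M^2+\delta^2)$.
Since $C\le12M^2+\frac32B^2$, we have $C+M^2+2\delta^2\le\Delta_0$, and
\eqref{eq:rec} still holds.} Moreover $\E\|w\|^2\le\delta^2$ and
$C+\delta^2\le16M^2+B^2+\delta^2\le\Delta_0$. By \eqref{eq:one}, the numbers
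$a_k=\E\|x^k-x^*\|^2$, which are finite by induction, satisfy
\begin{equation}\label{eq:rec}
a_{k+1}\le(1-\eta\alpha)a_k+\alpha^2\Delta_0+\alpha\Delta_2 .
\end{equation}

\medskip\noindent\textbf{Step 3. The scalar recursion.} For $k<k_0$ we have
$\alpha=\ua$. With $c=(\ua\Delta_0+\Delta_2)/\eta$, inequality \eqref{eq:rec}
reads $a_{k+1}-c\le(1-\eta\ua)(a_k-c)$. Iterating it proves \eqref{eq:early}.

For $k\ge k_0$ we have $\alpha=\oa/(k+1)$. The bound
$a_k-\Delta_2/\eta\le\Delta_1/(k+1)$ holds at $k=k_0$ by the definition of
$\Delta_1$. If it holds at $k$, then \eqref{eq:rec} and
$\oa^2\Delta_0\le(\eta\oa-1)\Delta_1$ give
\[
a_{k+1}-\frac{\Delta_2}{\eta}
\le\Big(1-\frac{\eta\oa}{k+1}\Big)\frac{\Delta_1}{k+1}
+\frac{(\eta\oa-1)\Delta_1}{(k+1)^2}
=\frac{k\Delta_1}{(k+1)^2}\le\frac{\Delta_1}{k+2}.
\]
Since $1/\eta<\oa$, this proves \eqref{eq:late}.
\end{proof}

\section{Proof of Theorem \ref{t3}}
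\begin{proof}
If $\lambda\ge\lambda_0$, then $x^*=[\x^*]$ by Theorem~\ref{t1}, and the first
bound is \eqref{eq:late}. The second follows, as in \citet{li2019}, from
\eqref{eq:late} and
$\|x^k-[\x^*]\|^2\le2\|x^k-x^*\|^2+2\|x^*-[\x^*]\|^2$.
\end{proof}

\end{document}
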